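# THE TENSOR RANK OF ADDITION BY A SINGLE SUBSTITUTION

Claude

*Autonomous unpublished manuscript*

Savicky and Vomlel proved that if a variable is a function of a sum of finitely many integer variables with finite ranges, then the real tensor rank of its probability table is at most the number of values of the sum. Equality holds when the variable is the sum itself. We obtain their upper bound by writing down a polynomial and substituting one number into it. The argument needs no determinant, no linear system, and no uniqueness theorem for interpolation. It applies unchanged to sums of real-valued functions of the variables. A similar product characterizes the functions on finite domains whose tables have rank equal to their number of values, and this also gives the known ranks of maximum, minimum, and parity.

**Keywords:** graphical probabilistic models, tensor rank, rank-one decomposition

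**AMS Subject Classification:** 15A69, 68T37

## 1. INTRODUCTION

The probability table of a node in a Bayesian network grows exponentially with the number of its parents. Exact inference may still be possible if the table is a short sum of products of one-dimensional tables. Savicky and Vomlel [6] found the shortest such sums for several common functions. Their central result, Theorem 3 of [6], concerns addition. The purpose of this note is to simplify its proof.

Let $m\ge 1$, let $\mathcal X_1,\dots,\mathcal X_m$ be nonempty finite sets, and let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$. For a function $f$ on $\mathcal X$, the symbol $\mathcal Y$ always denotes its range $f(\mathcal X)$. We write $I(\cdot)$ for the indicator of a statement.

**Definition 1.** The *table of $f$* is the tensor $\psi_f(x,y)=I(y=f(x))$, where $x\in\mathcal X$ and $y\in\mathcal Y$.

**Definition 2.** A *rank-one decomposition of length $r$* of a tensor $\psi:\mathcal X\times\mathcal Y\to\mathbb R$ is an identity

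$$
\psi(x,y)=\sum_{b=0}^{r-1}\xi_b(y)\prod_{i=1}^m\varphi_{i,b}(x_i)\tag{1}
$$

with real-valued functions $\xi_b$ and $\varphi_{i,b}$. The least possible $r$ is denoted by $\operatorname{rank}(\psi)$.

The theorem of Savicky and Vomlel reads as follows. Let $\mathcal X_i=\{0,\dots,r_i\}$, $n=\sum_i r_i$, and $f(x)=f_0(x_1+\dots+x_m)$. Then $\operatorname{rank}(\psi_f)\le n+1$, with equality if $f_0$ is the identity.

Our proof rests on one observation. The tensor $2^{x_1+\dots+x_m}$ takes only $n+1$ values, it determines $f(x)$, and each of its entrywise powers has rank one.

Section 2 reviews the earlier proofs and identifies the step that we remove. Section 3 contains the new proof, followed by the other closed-form results of [6]. It does not depend on any cited result.

## 2. RANK-ONE DECOMPOSITION AND INTERPOLATION

In inference, the index $b$ in (1) becomes a hidden variable with $r$ states, and the large table is replaced by $m+1$ tables of dimension two. Díez and Galán [3] used this device for noisy-max. Vomlel [8] applied it to functional dependence, and Vomlel and Tichavský [9] to noisy-threshold models.

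Earlier proofs of the upper bound express a function of $t\in\{0,\dots,n\}$ as a combination of geometric sequences $\alpha_0^t,\dots,\alpha_n^t$ with distinct real ratios. We know three ways of doing so.

* **Determinants.** Savicky and Vomlel [6] set up a linear system for the coefficients and appeal to the nonsingularity of the Vandermonde matrix. Qi [5, Theorem 3] treats Hankel tensors in the same way.

* **Evaluation and interpolation.** Let $L_b$ be the Lagrange polynomials of the nodes $\alpha_b$. One proves the identity $z^t=\sum_b\alpha_b^tL_b(z)$ and compares coefficients. The identity is evident at the nodes, but it is needed for all $z$. This requires the theorem that a polynomial of degree at most $n$ is determined by $n+1$ values. The method goes back to Toom [7]. Alexeev, Forbes, and Tsimerman [1, Proposition 6.7] apply it to tensors, following an idea of Ben-Or. Recent versions appear in [4, Proposition 3.3] and [10, Section 3.1].

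* **Duality.** A vector orthogonal to all geometric sequences is the coefficient vector of a polynomial that vanishes everywhere, so it is zero. Hence these sequences span $\mathbb R^{n+1}$, and one selects a basis. This standard argument uses the same fact about roots, together with dimension theory, and gives no formula.

The discrete Fourier transform (see [1, Theorem 6.5]) gives a short formula, but its factors are complex, so it does not prove the statement about real rank.

Our proof also uses Lagrange polynomials, but **it evaluates them only at the nodes**, where their values can be read off. To see why this suffices, let $V=(\alpha_b^t)$ have rows indexed by $t$, and let the rows of $C$ hold the coefficients of the $L_b$. Evaluation at the nodes gives $CV=\mathrm{Id}$. The decomposition requires an inverse on the other side, and the earlier proofs need a theorem to get one. For $\alpha_b=2^b$, the matrix $V=(2^{bt})$ is symmetric, so $VC^{\mathsf T}=\mathrm{Id}$ is the same set of equations as $CV=\mathrm{Id}$. That step therefore disappears, and the matrices need not be introduced at all.

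The ingredients are classical. In particular, bounding rank by applying a polynomial entrywise is a familiar technique for matrices; see Alon [2]. We have not seen the proof below in the literature, although an argument this elementary may have been noticed before.

## 3. MINIMAL RANK-ONE DECOMPOSITIONS

We start with the lower bound. It is Lemma 1 of [6], and the proof is the same dimension count, stated without matrices.

**Lemma 1.** For every function $f$ on $\mathcal X$, we have $\operatorname{rank}(\psi_f)\ge|\mathcal Y|$.

*Proof.* For fixed $x$, equation (1) expresses the unit vector $\psi_f(x,\cdot)$ as a combination of $\xi_0,\dots,\xi_{r-1}$. Every unit vector of $\mathbb R^{\mathcal Y}$ occurs for some $x$, so $r\ge|\mathcal Y|$. □

### 3.1. Addition and generalized addition

Let $f_i:\mathcal X_i\to\mathbb R$ be arbitrary functions, let $s(x)=\sum_{i=1}^m f_i(x_i)$, and let $\mathcal A=s(\mathcal X)$.

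**Theorem 1.** If $f(x)=f_0(s(x))$ for a function $f_0$ on $\mathcal A$, then $\operatorname{rank}(\psi_f)\le|\mathcal A|$. Equality holds if $f_0$ is one-to-one on $\mathcal A$, in particular if it is the identity.

*Proof.* Define the numbers $\xi_b(y)$ by multiplying out the polynomial

$$
\sum_{t\in\mathcal A}I(y=f_0(t))\prod_{u\in\mathcal A\setminus\{t\}}\frac{z-2^u}{2^t-2^u}\;=\;\sum_{b=0}^{|\mathcal A|-1}\xi_b(y)\,z^b .\tag{2}
$$

Substitute $z=2^{s(x)}=\prod_i2^{f_i(x_i)}$. The product with $t=s(x)$ equals one, and every other product has a zero factor at $u=s(x)$. Thus (2) becomes

$$
I(y=f(x))=\sum_{b=0}^{|\mathcal A|-1}\xi_b(y)\prod_{i=1}^m2^{\,b f_i(x_i)},
$$

which is a decomposition of length $|\mathcal A|$. If $f_0$ is one-to-one, then $|\mathcal Y|=|\mathcal A|$ and Lemma 1 gives equality. □

Taking $\mathcal X_i=\{0,\dots,r_i\}$ and $f_i(x_i)=x_i$ gives Theorem 3 of [6] in full. Taking integer-valued $f_i$ gives Theorem 4 of [6].

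**Example 1.** For the sum of two binary variables, the polynomials (2) for $y=0,1,2$ are

$$
\frac{(z-2)(z-4)}{3},\qquad-\frac{(z-1)(z-4)}{2},\qquad\frac{(z-1)(z-2)}{6}.
$$

Their coefficients give the minimal decomposition

$$
\begin{aligned}
\psi_f={}&(1,1)\otimes(1,1)\otimes\left(\tfrac83,\,-2,\,\tfrac13\right)\\
&+(1,2)\otimes(1,2)\otimes\left(-2,\,\tfrac52,\,-\tfrac12\right)\\
&+(1,4)\otimes(1,4)\otimes\left(\tfrac13,\,-\tfrac12,\,\tfrac16\right).
\end{aligned}
$$

**Remark 1.** It makes no difference to our proof whether $\mathcal A$ has gaps. The Vandermonde argument needs extra care in that case, because distinct ratios no longer suffice. For $\mathcal A=\{0,2\}$ and the ratios $1$ and $-1$, the matrix $(\alpha_b^t)_{t\in\mathcal A}$ is singular. The proof of Theorem 4 in [6], which proceeds by analogy with Theorem 3, leaves this point implicit.

**Remark 2.** For ordinary addition, we obtain the decomposition of [6] with ratios $1,2,4,\dots$, so the simplification lies in its verification. Any positive base other than $1$ can replace $2$. The earlier proofs allow arbitrary distinct ratios, which may be preferable in floating-point computation.

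### 3.2. Maximum, minimum, and parity

Call a function $h:\mathcal Y\to\mathbb R$ *factorizing* if $h(f(x))=\prod_i\varphi_i(x_i)$ on $\mathcal X$ for some real-valued functions $\varphi_i$. For addition, the single factorizing function $h(v)=2^v$ distinguishes all values. Allowing a different function for each pair of values gives an exact criterion. The product in its proof is the usual one from the Stone–Weierstrass theorem for finite sets.

**Theorem 2.** For a function $f$ on $\mathcal X$, we have $\operatorname{rank}(\psi_f)=|\mathcal Y|$ if and only if for all distinct $y,u\in\mathcal Y$ there is a factorizing function $h$ with $h(y)\ne h(u)$.

*Proof.* Assume the condition and fix $y$. For each $u\ne y$, choose a factorizing $h_u$ with $h_u(y)\ne h_u(u)$. Then for all $v\in\mathcal Y$,

$$
I(y=v)=\prod_{u\ne y}\frac{h_u(v)-h_u(u)}{h_u(y)-h_u(u)} .
$$

Constants are factorizing, and so are products of factorizing functions. Multiplying out shows that the factorizing functions span $\mathbb R^{\mathcal Y}$. Choose a basis $g_0,\dots,g_{|\mathcal Y|-1}$ among them and write $I(y=v)=\sum_b\xi_b(y)g_b(v)$. Setting $v=f(x)$ gives a decomposition of length $|\mathcal Y|$, which is minimal by Lemma 1.

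Conversely, suppose that $\psi_f$ satisfies (1) with $r=|\mathcal Y|$. By the proof of Lemma 1, the vectors $\xi_b$ span $\mathbb R^{\mathcal Y}$, so they form a basis. Let $g_b(v)$ be the $b$th coordinate, in this basis, of the unit vector at $v$. Then (1) says that $g_b(f(x))=\prod_i\varphi_{i,b}(x_i)$, so each $g_b$ is factorizing. Distinct unit vectors differ in some coordinate, which proves the condition. □

**Corollary 1** ([6, Theorems 1, 2, and 5]). If $f$ is the maximum or the minimum of variables with finite ranges $\mathcal X_i\subset\mathbb R$, then $\operatorname{rank}(\psi_f)=|\mathcal Y|$. If $f$ is the parity of variables with ranges $\mathcal X_i=\{0,1\}$, then $\operatorname{rank}(\psi_f)=2$.

*Proof.* Two values $y<u$ are distinguished by $I(v\le y)$ for the maximum, by $I(v\ge u)$ for the minimum, and by $(-1)^v$ for parity. In each case $h(f(x))=\prod_i h(x_i)$, so Theorem 2 applies. □

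### 3.3. Noisy functional dependence

For completeness, we include the last closed-form result of [6], with its original argument.

**Proposition 1** ([6, Theorem 6]). Let $\varkappa_i:\mathcal X_i\times\mathcal X_i\to\mathbb R$, and let

$$
\psi(x,y)=\sum_{x'\in\mathcal X}\psi_f(x',y)\prod_{i=1}^m\varkappa_i(x_i,x_i').
$$

Then $\operatorname{rank}(\psi)\le\operatorname{rank}(\psi_f)$.

*Proof.* In a minimal decomposition of $\psi_f$, replace each $\varphi_{i,b}(x_i)$ by $\sum_{x_i'}\varkappa_i(x_i,x_i')\varphi_{i,b}(x_i')$. By distributivity, the result is a decomposition of $\psi$. □

## 4. CONCLUSIONS

The upper bound for addition follows from substituting $z=2^{s(x)}$ into the polynomial (2). Checking it requires only that $2^{a+b}=2^a2^b$, that distinct exponents give distinct powers of $2$, and that a product with a zero factor vanishes. The same lines give explicit coefficients and cover generalized addition with real-valued summands. When $f_0$ is not one-to-one, the rank can be smaller than $|\mathcal A|$, as parity shows. Theorem 2 then tells when it equals $|\mathcal Y|$, but we do not determine it in the other cases.
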